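# The optimal curvature-free query exponent for dually solvable equilibrium problems on Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** In this paper, we study how many evaluations of the bifunction are needed to solve an equilibrium problem on a Hadamard manifold with no lower bound on its curvature. The bifunction vanishes on the diagonal, is geodesic convex and lower semicontinuous in the second argument, and satisfies a Lipschitz-type condition with known constants. In place of monotonicity, we assume that the dual problem has a solution within distance $R$ of the starting point. We propose a two step proximal cutting algorithm which reaches proximal residual $\varepsilon$ after $O((1+R/\varepsilon)^{1+\delta})$ evaluations, for every $\delta>0$. The constant, which is not explicit, depends only on $\delta$ and the dimension. The usual curvature-free estimate has exponent $2$. For deterministic methods, the exponent $1$ is optimal over the Hadamard manifolds of each dimension $n\ge2$, even for pseudomonotone bifunctions, while the exponent $2$ is optimal when the dimension is unrestricted. Without the Lipschitz-type condition, the same scheme finds an exact solution after $O((1+R/\rho)^{1+\delta})$ subproblems on balls of radius $\rho$, provided these are solvable. Only evaluations and subproblems are counted.

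2020 *Mathematics Subject Classification.* 49J40, 65K15, 90C60, 53C23.

*Key words and phrases.* Equilibrium problems, Dual equilibrium problems, Cutting plane methods, Oracle complexity, Lipschitz-type condition, Hadamard manifolds.

## 1. INTRODUCTION

The equilibrium problem of Blum and Oettli [5] gives a common form to minimization, saddle point and Nash equilibrium problems. Colao et al. [8] began its study on Hadamard manifolds, and Cruz Neto et al. [10] gave an extragradient method in this setting. Al-Homidan, Ansari and Islam [1] proved that the dual (Minty) problem is solvable for pseudomonotone and for properly quasimonotone bifunctions, under coercivity and regularity assumptions. They also proved the convergence of a two step proximal algorithm under strong pseudomonotonicity and the Lipschitz-type condition of Mastroeni [18].

The analysis in [1] uses the sign of the curvature but never its size. This is a characteristic advantage of proximal methods, also exploited for convex-concave problems in [19]. Suppose that we know only that the dual problem has a solution within distance $R$. Then arguments of this kind show that a step with residual $\varepsilon$ lowers the squared distance to that solution by a multiple of $\varepsilon^2$, which gives $O((R/\varepsilon)^2)$ steps. The finite termination of the ball proximal method for convex minimization [3, 12] rests on the same kind of inequality.

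In Euclidean space of fixed dimension, cutting planes do much better. For variational inequalities and inclusions with a Minty solution, the dependence on the accuracy is polylogarithmic [2, 21]. Rusciano [20] extended the centerpoint method to Hadamard manifolds. His bound involves the volume of the search region, which can be arbitrarily large for a ball of given radius. The lower bounds in [9, 13] show that negative curvature is a real obstacle to first order and cutting plane methods. This leaves a basic question: *does finite dimension give any improvement on the quadratic bound that is uniform in the curvature, and if so, how much?*

In this paper, we answer this question at the level of exponents. We work with the convexity and Lipschitz-type conditions of [1], and assume that the dual problem is solvable. Over all Hadamard manifolds of a fixed dimension $n\ge2$, the worst-case number of evaluations needed by a deterministic method is
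$$(R/\varepsilon)^{1+o(1)} .$$
Over all dimensions it is of order $(R/\varepsilon)^2$. We know of no earlier curvature-free bound with exponent below $2$ under these assumptions. The upper bound also holds in singular spaces, such as finite dimensional CAT(0) cube complexes, without local compactness.

The main difficulty is that no volume is available to measure progress. Our algorithm instead cuts off, in each round, every point that can be built from the previous cuts by a few projections and midpoints. Helly's theorem makes each round cheap. If the number of rounds grew like a power greater than one, rescaling would produce a configuration of convex sets which we call a ladder. We prove that every ladder gives rise to another ladder together with one more Euclidean direction. Hence ladders cannot exist in finite dimension.

The paper is organized as follows. Section 2 contains the geometric tools and the formulation of the problems. Section 3 proves the nonexistence of ladders and its finite consequence. Section 4 presents the algorithm and the upper bounds. The last section contains the lower bounds.

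## 2. PRELIMINARIES

### 2.1. Elements from manifolds and Hadamard spaces

Rescaled limits of manifolds need not be manifolds, so we work in *Hadamard spaces*, that is, complete CAT(0) spaces. Hadamard manifolds are examples. "Convex" always means geodesic convex, and products carry the $\ell^2$ product metric. An isometric copy of one Hadamard space in another is closed and convex. We use the following standard facts; see [4] and [6, Chapters II.2, II.3 and II.8].

**(F1)** Let $C$ be nonempty, closed and convex. Then $d(\cdot,C)$ is convex, the nearest point projection $\pi_C$ is nonexpansive, and
$$d^2(x,q)\ge d^2(x,\pi_Cx)+d^2(\pi_Cx,q),\quad\text{for all } q\in C. \tag{2.1}$$
The angle at $\pi_Cx$ between $x$ and $q$, when defined, is at least $\pi/2$.

**(F2)** If all four angles of a geodesic quadrilateral are at least $\pi/2$, then its convex hull is a Euclidean rectangle.

**(F3)** The Busemann function $b(x)=\lim_{t\to\infty}(d(x,\gamma(t))-t)$ of a ray $\gamma$ is convex and $1$-Lipschitz. From each point issues a ray asymptotic to $\gamma$, along which $b$ decreases at unit speed. The Busemann functions of asymptotic rays differ by a constant.

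**(F4)** Fix a nonprincipal ultrafilter $\omega$ on $\mathbb N$. The ultralimit $\lim_\omega(X_j,d_j,o_j)$ of pointed Hadamard spaces consists of the sequences $(x_j)$ with $d_j(x_j,o_j)$ bounded, with distance $\lim_\omega d_j(x_j,y_j)$. Sequences at distance zero are identified. It is a Hadamard space, and midpoints are computed termwise. If $C_j\subset X_j$ are closed and convex with $d_j(o_j,C_j)$ bounded, then the sequences with $x_j\in C_j$ form a closed convex set $C=\lim_\omega C_j$. Moreover,
$$d(x,C)=\lim\nolimits_\omega d_j(x_j,C_j)\quad\text{and}\quad \pi_Cx=(\pi_{C_j}x_j).$$

**Definition 2.1.** For $n\ge1$, let $\mathcal H_n$ be the class of Hadamard spaces in which a finite family of closed convex sets has a common point whenever every subfamily of at most $n+1$ members has one.

Every $n$-dimensional Hadamard manifold belongs to $\mathcal H_n$ [17]. More generally, so does every Hadamard space whose compact subsets have topological dimension at most $n$ [14]. The next lemma is the classical centerpoint argument; compare [20].

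**Lemma 2.1.** *Let $B$ be a nonempty finite subset of $X\in\mathcal H_n$. The closed convex hull of $B$ contains a point $c$, called a centerpoint of $B$, such that every closed convex set not containing $c$ contains at most $\frac n{n+1}|B|$ points of $B$.*

*Proof.* Any $n+1$ subsets of $B$, each with more than $\frac n{n+1}|B|$ elements, have a common element. Hence the closed convex hulls of all such subsets have a common point $c$. □

**Lemma 2.2.** *Let $Y$ and $C$ be nonempty closed convex subsets of a Hadamard space $X$, with $d(y,C)=1$ for all $y\in Y$. Then $Y\times[0,1]$ embeds isometrically in $X$.*

*Proof.* Let $\gamma_y:[0,1]\to X$ be the geodesic from $y$ to $\pi_Cy$. Since $d(Y,C)=1$, we have $\pi_Y\pi_Cy=y$. For $y\ne y'$, the quadrilateral $y,y',\pi_Cy',\pi_Cy$ therefore has distinct vertices, and by (F1) all its angles are at least $\pi/2$. By (F2),
$$d^2(\gamma_y(r),\gamma_{y'}(r'))=d^2(y,y')+(r-r')^2 .\qquad\square$$

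We need a form of finite dimensionality which passes to ultralimits. As in Caprace and Lytchak [7], we use circumradii. For a finite tuple $F$, put $\operatorname{rad}F=\min_x\max_{a\in F}d(x,a)$. We say that $X$ has *property* $(R_n)$ if every $(n+2)$-tuple has an $(n+1)$-subtuple with the same radius.

**Lemma 2.3.**

(a) *Every space in $\mathcal H_n$ has property $(R_n)$.*

(b) *Property $(R_n)$ is preserved by rescaling, by passing to closed convex subsets, and by ultralimits.*

(c) *A nondegenerate box in $\mathbb R^{n+1}$ does not have property $(R_n)$.*

*Proof.* (a) Let $r$ be the largest radius of an $(n+1)$-subtuple. Any $n+1$ of the closed balls of radius $r$ about the given points meet, so all of them meet.

(b) Rescaling is clear. The radius of a tuple in a closed convex set $C$ is the same in $C$ as in $X$, because a center can be replaced by its projection. Finally, radii and maxima over finitely many subtuples commute with ultralimits.

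(c) A regular $(n+1)$-simplex has larger circumradius than each of its facets. □

### 2.2. Formulation of the problems

Let $K$ be a nonempty closed convex subset of a Hadamard space $X$, and let $f:K\times K\to\mathbb R$. The equilibrium problem (EP) and the dual equilibrium problem (DEP) ask, respectively, for $\bar x\in K$ such that
$$f(\bar x,y)\ge0,\quad\text{for all }y\in K, \tag{2.2}$$
$$f(y,\bar x)\le0,\quad\text{for all }y\in K. \tag{2.3}$$
Given a starting point $x_0\in K$, we consider the following conditions.

**(A1)** For all $x\in K$, $f(x,x)=0$, and $f(x,\cdot)$ is convex and lower semicontinuous.

**(A2)** DEP (2.3) has a solution $p$ with $d(x_0,p)\le R$.

**(A3)** There are $\lambda_1,\lambda_2>0$ such that
$$f(x,z)\le f(x,y)+f(y,z)+\lambda_1d^2(x,y)+\lambda_2d^2(y,z),\quad\text{for all }x,y,z\in K.$$

The bifunction $f$ is *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$. In that case every solution of EP solves DEP. Condition (A2) also holds, for some $R$, under the hypotheses of [1, Theorem 3.4] or [1, Theorem 3.5].

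Under (A1), for $\lambda>0$ and $c\in K$, put
$$\operatorname{prox}_{\lambda f(c,\cdot)}(c)=\operatorname*{argmin}_{y\in K}\Big\{\lambda f(c,y)+\tfrac12d^2(c,y)\Big\},\qquad r_\lambda(c)=d\big(c,\operatorname{prox}_{\lambda f(c,\cdot)}(c)\big).$$
The *proximal residual* $r_\lambda(c)$ vanishes exactly at the solutions of EP. An *evaluation* of $f$ at $x$ returns the function $f(x,\cdot)$. This is the unit of cost used in [1, Remark 4.7]. We also put
$$Q(y)=\{q\in K: f(y,q)\le0\}.$$
This set is closed and convex, and it contains every solution of DEP.

The following lemma supplies cuts with a margin. Part (a) is the usual extragradient inequality; its use for deep cuts in $\mathbb R^n$ appears in [2].

**Lemma 2.4.** *Assume* (A1), *and let $c\in K$.*

(a) *Suppose that* (A3) *holds and $0<\lambda\le1/(4\max\{\lambda_1,\lambda_2\})$. If $y=\operatorname{prox}_{\lambda f(c,\cdot)}(c)$, then $d(c,Q(y))\ge r_\lambda(c)/2$.*

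(b) *Let $y\in K$ satisfy $f(y,z)\ge0$ for all $z\in K$ with $d(c,z)\le\rho$. Then $y$ solves EP* (2.2) *or $d(c,Q(y))\ge\rho$.*

*Proof.* (a) Let $q\in Q(y)$. Strong convexity of the proximal objective, followed by (A3) and $f(y,q)\le0$, gives
$$d^2(c,y)+d^2(y,q)-d^2(c,q)\le2\lambda\big(f(c,q)-f(c,y)\big)\le\tfrac12d^2(c,y)+\tfrac12d^2(y,q).$$
Thus $d^2(c,q)\ge\frac12d^2(c,y)$.

(b) Suppose that $f(y,z)<0$ for some $z\in K$, and that $d(c,q)<\rho$ for some $q\in Q(y)$. By convexity, $f(y,\cdot)$ is negative at points of the segment $[q,z]$ arbitrarily close to $q$. This contradicts the hypothesis. □

## 3. NONEXISTENCE RESULTS FOR LADDERS

**Definition 3.1.** Let $0<\alpha<1$. An *$\alpha$-ladder* in a Hadamard space consists of nonempty closed convex sets $H_t$ and $P_t$, $t\in[0,1]$, with the following properties, where $\pi_t=\pi_{P_t}$.

**(L1)** $H_s\subset H_t$ and $P_s\supset P_t$ whenever $s<t$.

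**(L2)** $\pi_t(H_t)\subset H_t$ for all $t$.

**(L3)** There are $\kappa>0$ and a nondecreasing function $\nu:[0,1]\to\mathbb R$ such that
$$d(H_s,P_t)+\nu(t)-\nu(s)\ge\kappa(t-s)^\alpha,\quad\text{for all }s<t.$$

One may think of $H_t$ as the region explored up to time $t$, and of $P_t$ as the region which has survived the cuts. For example, in $L^2(0,1)$ the sets
$$H_t=\{x:x=0\text{ on }(t,1)\},\qquad P_t=\{x:x=1\text{ on }(0,t)\}$$
form a $\frac12$-ladder with $\nu=0$. The term $\nu$ is included for the sake of the induction below.

**Remark 3.1.** (a) Every ladder satisfies $H_0\cap P_1=\emptyset$. Otherwise all distances in (L3) vanish, and summing over $k$ equal intervals gives $\nu(1)-\nu(0)\ge\kappa k^{1-\alpha}$ for every $k$.

(b) Let $Y$ be closed and convex, with $H_0\cap Y\ne\emptyset$ and $\pi_t(H_t\cap Y)\subset Y$ for all $t$. Then the sets $H_t\cap Y$ and $P_t\cap Y$ form an $\alpha$-ladder in $Y$. Indeed, they are nonempty, the projection onto $P_t\cap Y$ agrees with $\pi_t$ on $H_t\cap Y$, and the distances in (L3) can only increase.

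The next proposition is the main step. Detecting dimension through flat pieces of rescaled limits is an idea of Kleiner [15].

**Proposition 3.1.** *Let $X$ be a Hadamard space with an $\alpha$-ladder. Then there are $r_j\in(0,1]$, points $o_j\in X$, and a Hadamard space $Y$ with an $\alpha$-ladder, such that $Y\times[0,1]$ embeds isometrically in $\lim_\omega(X,d/r_j,o_j)$.*

*Proof.* **Step 1: Left continuity.** For $x\in X$ and $s<s'$, inequality (2.1) gives
$$d^2(\pi_sx,\pi_{s'}x)\le d^2(x,P_{s'})-d^2(x,P_s).$$
Hence $\pi_sx$ converges as $s\uparrow t$, and the limit is the projection of $x$ onto $\bigcap_{s<t}P_s$.

For every $t>0$, replace $H_t$, $P_t$ and $\nu(t)$ by
$$\operatorname{cl}\bigcup_{s<t}H_s,\qquad \bigcap_{s<t}P_s\qquad\text{and}\qquad\lim_{s\uparrow t}\nu(s).$$
Property (L1) persists. Property (L2) follows from the convergence just proved and the continuity of projections. Property (L3) for $(s,t)$ follows from the old inequality for $(s,t')$ on letting $t'\uparrow t$.

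We may therefore assume that $\nu$ and all the maps $t\mapsto\pi_tx$ are left continuous, and that $\bigcup_{s<t}H_s$ is dense in $H_t$ for $t>0$.

**Step 2: Rescaling.** Fix $\tau\in(0,1]$, to be specified later, and $x_*\in H_0$. The function $g(t)=d(x_*,P_t)$ is nondecreasing and left continuous. Put $\nu_j=\nu+jg$, and for $s<t$ and $y\in H_s$ put
$$w_j(y,s,t)=d(y,P_t)+\nu_j(t)-\nu_j(s).$$
By left continuity, there are $\tau_j\in(0,\tau)$ with $\tau_j\to\tau$ and $w_j(\pi_{\tau_j}x_*,\tau_j,\tau)\le1/(2j)$. Define
$$\theta_j=\inf\Big\{\frac{w_j(y,s,t)}{(t-s)^\alpha}:\ \tau_j\le s<t\le\tau,\ y\in H_s\Big\}.$$
By (L3), $\theta_j\ge\kappa>0$. Choose an admissible triple $(y_j,s_j,t_j)$ with
$$r_j:=w_j(y_j,s_j,t_j)\le2\theta_j(t_j-s_j)^\alpha .$$
Then $0<r_j\le2\theta_j(\tau-\tau_j)^\alpha\le1/j$. Moreover,
$$d(y_j,P_{t_j})\le r_j\quad\text{and}\quad g(t_j)-g(s_j)\le r_j/j. \tag{3.1}$$

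Let $o_j\in H_{s_j}$ be any points with $d(o_j,P_{t_j})\le2r_j$, and let $X'=\lim_\omega(X,d/r_j,o_j)$. For $u\in[0,1]$, put $t_j(u)=s_j+u(t_j-s_j)$ and
$$H'_u=\lim\nolimits_\omega H_{t_j(u)},\qquad P'_u=\lim\nolimits_\omega P_{t_j(u)},\qquad \nu'(u)=\lim\nolimits_\omega\frac{\nu_j(t_j(u))-\nu_j(s_j)}{r_j}\in[0,1].$$
By (F4), these sets are nonempty, closed and convex, and they satisfy (L1) and (L2). For $u<v$ and $y\in H_{t_j(u)}$, we have
$$w_j(y,t_j(u),t_j(v))\ge\theta_j(t_j-s_j)^\alpha(v-u)^\alpha\ge\tfrac12r_j(v-u)^\alpha .$$
Thus (L3) holds with $\nu'$ and $\kappa=\frac12$, and we have an $\alpha$-ladder in $X'$. Write $\pi'_u=\pi_{P'_u}$.

By Lemma 2.2 and Remark 3.1(b), it remains to choose $\tau$, the points $o_j$, and nonempty closed convex sets $Y,C\subset X'$ such that
$$d(\cdot,C)=1\text{ on }Y,\qquad H'_0\cap Y\neq\emptyset,\qquad \pi'_u(H'_u\cap Y)\subset Y\ \text{ for all }u. \tag{3.2}$$

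**Step 3: The case where $\pi_\tau$ is not constant on $H_\tau$ for some $\tau>0$.** We use this $\tau$ in Step 2. By density, there are $s<\tau$ and $a,a'\in H_s$ with $d(\pi_\tau a,\pi_\tau a')=3\ell>0$. For large $j$, the points $\pi_{s_j}a$ and $\pi_{s_j}a'$ belong to $H_{s_j}$ and are at least $2\ell$ apart. One of them, say $q_j$, satisfies $d(y_j,q_j)\ge\ell$. By left continuity,
$$\eta_j:=d(q_j,P_{t_j})\le d(q_j,P_\tau)\to0.$$

Choose $\Lambda_j\to\infty$ such that $2\Lambda_jr_j\le\ell$ and $2\Lambda_j\eta_j\le\ell$. The initial part of the segment $[y_j,q_j]$ of length $2\Lambda_jr_j$ lies in $H_{s_j}$. On this part, convexity and (3.1) give
$$d(\cdot,P_{t_j})\le r_j+\frac{2\Lambda_jr_j}{\ell}\,\eta_j\le2r_j .$$
For large $j$, let $o_j$ be its midpoint. In $X'$ these segments become a complete geodesic line $\gamma$, with $\gamma(0)\in H'_0$ and $d(\gamma(t),P'_1)\le2$ for all $t\in\mathbb R$.

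Let $b_+$ and $b_-$ be the Busemann functions of the two rays of $\gamma$ issuing from $\gamma(0)$. Put
$$Y=\{b_+\le0\}\cap\{b_-\le0\},\qquad C=\{b_+\le-1\}.$$
Then $\gamma(0)\in Y$. The triangle inequality gives $b_++b_-\ge0$, so $b_+=0$ on $Y$. By (F3), $d(\cdot,C)=1$ on $Y$.

Let $\sigma$ be a ray which starts in $P'_u$ and is asymptotic to one of the two rays of $\gamma$. The function $d(\sigma(\cdot),P'_u)$ is convex, bounded, nonnegative and initially zero. Hence $\sigma$ lies in $P'_u$, and $d(\pi'_ux,\sigma(t))\le d(x,\sigma(t))$ for all $x$ and $t$. By (F3), $b_\pm\circ\pi'_u\le b_\pm$. Therefore $\pi'_u(Y)\subset Y$, and (3.2) holds.

**Step 4: The case where $\pi_t$ is constant on $H_t$ for every $t>0$.** The constant value is $z_t=\pi_tx_*\in H_t$. We take $\tau=1$ and $o_j=y_j$. Since $z_{t_j(u)}=\pi_{t_j(u)}y_j$, this point is within $r_j$ of $y_j$ by (3.1). So the sequence $(z_{t_j(u)})$ defines a point $z'_u\in H'_u\cap P'_u$, and $\pi'_u(H'_u)=\{z'_u\}$.

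By Remark 3.1(a), $g(1)>0$. Thus $g(s_j)>r_j$ for large $j$. Let $C_j$ be the closed ball with center $x_*$ and radius $g(s_j)-r_j$. Then $d(\cdot,C_j)\ge r_j$ on $P_{s_j}$, while (3.1) gives
$$d(z_{t_j(u)},C_j)=g(t_j(u))-g(s_j)+r_j\le(1+1/j)\,r_j .$$
Put $C=\lim_\omega C_j$ and $Y=\{x\in P'_0:d(x,C)\le1\}$. Then $d(\cdot,C)=1$ on $Y$, and $Y$ contains every $z'_u$. Hence (3.2) holds. □

**Theorem 3.1.** *Let $0<\alpha<1$. A Hadamard space with property $(R_n)$ contains no $\alpha$-ladder.*

*Proof.* Suppose that $X_0$ is a counterexample. We construct Hadamard spaces $X_k$ with $\alpha$-ladders such that $X_k\times[0,1]^k$ has property $(R_n)$.

Apply Proposition 3.1 to $X_k$, obtaining $r_j$, $o_j$, $Y$ and the ultralimit $X'$. The space $(X_k,d/r_j)\times[0,1]^k$ is a rescaling of $X_k\times[0,r_j]^k$, so it has property $(R_n)$ by Lemma 2.3(b). The same is then true of the ultralimit $X'\times[0,1]^k$ and of its closed convex subset $Y\times[0,1]^{k+1}$. Put $X_{k+1}=Y$.

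By Remark 3.1(a), $X_n$ has more than one point. So $X_n\times[0,1]^n$ contains a nondegenerate box of dimension $n+1$. This contradicts Lemma 2.3(b) and (c). □

We now derive a finite statement. Let $x_0\in X$, and let $P_0\supset P_1\supset\cdots$ be nonempty closed convex sets.

**Definition 3.2.** Consider the sequences $a_0=x_0,a_1,\dots,a_l$ in which each $a_i$ with $i\ge1$ is either the midpoint of two earlier terms, possibly equal, or the projection of an earlier term onto one of $P_0,\dots,P_t$. Let $A_t^l$ be the set of their last terms. The *probe set* at time $t$ is
$$A_t=A_t^{L_t},\qquad\text{where } L_t=\lceil(\log_2(t+2))^2\rceil .$$

The sets $A_t^l$ increase with $t$ and with $l$. Counting the choices for each term gives
$$|A_t|\le\big(L_t^2+L_t(t+1)\big)^{L_t},\qquad\text{so that}\qquad\ln|A_t|=O\big(\log^3(t+2)\big). \tag{3.3}$$

**Theorem 3.2.** *For every $n\ge1$ and $\delta>0$ there is a constant $C_0(n,\delta)$ with the following property. Let $X\in\mathcal H_n$, $x_0\in X$ and $\rho>0$. Let $P_0\supset\dots\supset P_N$ be nonempty closed convex sets such that*
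$$d(A_t,P_{t+1})\ge\rho,\quad\text{for all }0\le t<N. \tag{3.4}$$
*Then $N\le C_0(n,\delta)\,\big(d(x_0,P_N)/\rho\big)^{1+\delta}$.*

*Proof.* We may assume that $N\ge1$ and, by rescaling, that $\rho=1$. Then $D:=d(x_0,P_N)\ge1$ by (3.4). Put $\alpha=1/(1+\delta)$. If the assertion fails, there is a sequence of examples, indexed by $j$, with $D/N^\alpha\to0$. In particular, $N\to\infty$. We omit the index $j$ where possible.

Let $L=L_{\lceil N/2\rceil}$. For $0\le l\le L$, define
$$q(l)=\min\Big\{\frac{d(y,P_t)}{(t-s)^\alpha}:\ s,t\in\mathbb N,\ \lceil N/2\rceil\le s<t\le N,\ y\in A_s^l\Big\}.$$
The function $q$ is nonincreasing, and $q(0)\le D/\lfloor N/2\rfloor^\alpha\to0$. We may thus assume that $q(0)\le1$. Since $A_s^L\subset A_s$ in this range, (3.4) gives $q(L)\ge1/N$.

Put $k=\lceil\log_2N\rceil$ and $m=\lfloor L/k\rfloor$. Then $m\to\infty$. If $q((i+1)m)<\frac12q(im)$ for all $0\le i<k$, then $q(L)<2^{-k}\le1/N$, which is false. So there is $l$ with $l+m\le L$ and
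$$q(l+m)\ge\tfrac12q(l). \tag{3.5}$$
Let $(y_j,s_j,t_j)$ attain $q(l)$, and put $r_j=d(y_j,P_{t_j})\ge1$. Then $(t_j-s_j)^\alpha=r_j/q(l)\to\infty$.

Let $X'=\lim_\omega(X_j,d_j/r_j,y_j)$, with base point $y$. By Lemma 2.3, $X'$ has property $(R_n)$. For $u\in[0,1]$, put
$$t_j(u)=s_j+\lfloor u(t_j-s_j)\rfloor,\qquad P'_u=\lim\nolimits_\omega P_{t_j(u)} .$$
These sets are nonempty by the choice of $r_j$. Let $G_u$ be the set of points obtained from $y$ by finitely many midpoints and projections onto sets $P'_v$ with $v\le u$. Its closure $H'_u$ is convex, and (L1) and (L2) hold.

Let $x\in G_u$ and $u<v$. By (F4), $x$ is represented by points $x_j$ obtained from $y_j$ by a fixed finite number of the corresponding operations. Since $m\to\infty$, we have $x_j\in A^{l+m}_{t_j(u)}$ for large $j$. By (3.5),
$$\frac{d(x_j,P_{t_j(v)})}{r_j}\ge\frac12\Big(\frac{t_j(v)-t_j(u)}{t_j-s_j}\Big)^{\alpha}.$$
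Passing to the limit gives $d(H'_u,P'_v)\ge\frac12(v-u)^\alpha$. Thus $X'$ contains an $\alpha$-ladder, contrary to Theorem 3.1. □

## 4. TWO STEP PROXIMAL CUTTING ALGORITHM AND COMPLEXITY RESULTS

Let $K$ be a closed convex subset of $X\in\mathcal H_n$, and let $p\in K$ be an unknown point. A *$\rho$-cutting oracle for $p$* receives a point $c\in K$. It either stops, or returns a closed convex set $Q$ with $p\in Q$ and $d(c,Q)\ge\rho$.

Replacing $c$ by $\pi_{Q\cap K}\,c$ lowers $d^2(c,p)$ by at least $\rho^2$, by (2.1). This classical relaxation method therefore makes the oracle stop within
$$1+d^2(x_0,p)/\rho^2 \tag{4.1}$$
calls, in every Hadamard space.

The following scheme retains all the cuts, as do the projection methods for nonmonotone problems in [11]. Its new feature is the choice of the query points.

**Algorithm 4.1.** *Choose $x_0\in K$. Set $P_0=K$ and $t=0$.*

1. *Form the probe set $A_t$ of Definition 3.2, and set $P=P_t$.*
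2. *Let $B=\{a\in A_t:d(a,P)<\rho\}$. If $B=\emptyset$, set $P_{t+1}=P$, increase $t$ by one and return to 1.*
3. *Call the oracle at a centerpoint $c$ of $B$. Unless it stops, replace $P$ by $P\cap Q$ and return to 2.*

All probe points and centerpoints lie in $K$, and $p\in P$ throughout. So the algorithm is well defined. We refer to the work done with a given value of $t$ as round $t$.

**Theorem 4.1.** *For every $n\ge1$ and $\delta>0$ there is a constant $C_1(n,\delta)$ such that, for every $X\in\mathcal H_n$ and every $\rho$-cutting oracle for $p$, Algorithm 4.1 stops after at most*
$$C_1(n,\delta)\,\big(1+d(x_0,p)/\rho\big)^{1+\delta}$$
*calls.*

*Proof.* Consider a call which returns $Q$, and let $B'\subset B$ be the next value of $B$. If $B'\ne\emptyset$, put $\rho'=\max_{a\in B'}d(a,Q)<\rho$. The closed convex set $\{x:d(x,Q)\le\rho'\}$ contains $B'$ but not $c$. By Lemma 2.1, $|B'|\le\frac n{n+1}|B|$. By (3.3), the number of calls in round $t$ is therefore at most
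$$1+(n+1)\ln|A_t|=O\big(n\log^3(t+2)\big).$$

If $N$ rounds are completed, then (3.4) holds and $p\in P_N$. Theorem 3.2 gives
$$N\le C_0(n,\delta/2)\,\big(d(x_0,p)/\rho\big)^{1+\delta/2}.$$
Hence the algorithm stops. For the final value of $N$, it makes $O(n(N+1)\log^3(N+2))$ calls in all, which gives the stated bound. □

The algorithm uses neither $\delta$ nor a bound on $d(x_0,p)$. We now apply it to the equilibrium problem.

**Algorithm 4.2 (Two step proximal cutting algorithm).** *Choose $\varepsilon>0$ and $0<\lambda\le1/(4\max\{\lambda_1,\lambda_2\})$. Run Algorithm 4.1 with $\rho=\varepsilon/2$, answering a call at $c$ as follows.*

**Step 1.** *Compute $y=\operatorname{prox}_{\lambda f(c,\cdot)}(c)$. If $d(c,y)\le\varepsilon$, then stop and output $c$.*

**Step 2.** *Otherwise, return the set $Q(y)=\{q\in K:f(y,q)\le0\}$.*

**Theorem 4.2.** *Let $X$ be an $n$-dimensional Hadamard manifold or, more generally, a space in $\mathcal H_n$. Assume* (A1)–(A3). *Then, for every $\delta>0$, Algorithm 4.2 outputs a point $c\in K$ with $r_\lambda(c)\le\varepsilon$ after at most*
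$$C(n,\delta)\,(1+R/\varepsilon)^{1+\delta}$$
*evaluations of $f$. The constant depends only on $n$ and $\delta$.*

*Proof.* The dual solution $p$ belongs to every $Q(y)$. By Lemma 2.4(a), Steps 1 and 2 form an $(\varepsilon/2)$-cutting oracle for $p$. Each call uses at most two evaluations, so Theorem 4.1 applies. □

If the problem can be solved on small balls, then the Lipschitz-type condition is not needed and the solution is exact.

**Theorem 4.3.** *Let $X\in\mathcal H_n$ and $\rho>0$. Assume* (A1) *and* (A2), *and suppose that for every $c\in K$ the equilibrium problem for $f$ on $K_c=\{z\in K:d(c,z)\le\rho\}$ has a solution. In Algorithm 4.1, answer a call at $c$ by taking any such solution $y$, stopping if $y$ solves EP* (2.2), *and returning $Q(y)$ otherwise. Then, for every $\delta>0$, a solution of EP* (2.2) *is found after at most $C_1(n,\delta)(1+R/\rho)^{1+\delta}$ subproblems.*

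*Proof.* By Lemma 2.4(b), this is a $\rho$-cutting oracle for $p$. Apply Theorem 4.1. □

**Remark 4.1.** Suppose that $X$ is a Hadamard manifold and that $f$, in addition to (A1), is pseudomonotone and geodesic upper sign continuous in the sense of [1]. Then the subproblems in Theorem 4.3 are solvable, by [1, Theorem 3.4] applied to the compact convex sets $K_c$.

## 5. OPTIMALITY OF THE EXPONENTS

For the lower bounds we allow a stronger oracle. A *local query* at $c$ reveals $f(x,\cdot)$ for all $x$ with $d(c,x)\le1$. It thus provides an evaluation at $c$, and also everything needed for one call in Theorem 4.3 with $\rho=1$.

The proof is a resisting oracle argument. The use of the branching of hyperbolic space for such lower bounds goes back to [13]; see also [9].

**Theorem 5.1.** *Let $N\ge1$, and let $K=X$ be one of the following spaces:*

(a) *the hyperbolic space of dimension $n\ge2$ and curvature $-1$, with $R=6N$;*

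(b) *the Euclidean space $\mathbb R^N$, with $R=2\sqrt N$.*

*There is a finite family of continuous bifunctions satisfying* (A1)–(A3) *with $\lambda_1=\lambda_2=2$, and pseudomonotone in case* (a), *with the following property. Every deterministic method making fewer than $N$ local queries outputs, for some member of the family, a point $x$ with $r_{1/8}(x)>1/144$.*

*Proof.* **Step 1: A tree of convex sets.** We construct closed convex sets $P_w$, indexed by the words $w$ in $\{+,-\}$ of length at most $N$, such that
$$P_{w\pm}\subset P_w,\qquad d(P_{w+},P_{w-})\ge4,\qquad d(x_0,P_w)\le R. \tag{5.1}$$
In case (b), take $x_0=0$ and $P_w=\{x:w_ix_i\ge2\text{ for all }i\le|w|\}$.

In case (a), each $P_w$ is a closed half-space with a marked point $v_w\in P_w$ at distance $3$ from its boundary. We start with $v_\emptyset=x_0$. Take three coplanar unit vectors at $v_w$ making angles $2\pi/3$, the first pointing to the nearest boundary point of $P_w$. Each of them determines a closed half-space at distance $3$ from $v_w$. The mutual distances of these half-spaces are
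$$\operatorname{arcosh}\big(\sinh^23+\tfrac12\cosh^23\big)>4 .$$
The first is the closure of $X\setminus P_w$. Let $P_{w+}$ and $P_{w-}$ be the other two, and let $v_{w\pm}$ be the mirror image of $v_w$ in the boundary of $P_{w\pm}$. Then $d(v_w,v_{w\pm})=6$, and (5.1) holds.

Fix a word $w$ of length $N$. Write $P_k=P_{w_1\dots w_k}$ and $h_k=d(\cdot,P_k)$ for $1\le k\le N$, and put $h_0=0$. Then $h_0\le h_1\le\dots\le h_N$. In case (a), the construction also gives
$$h_k(x)>0\ \Longrightarrow\ h_{k+1}(x)>4,\quad\text{for all }k<N. \tag{5.2}$$
Define
$$\theta_k=\min\{1,h_k^2\}-\min\{1,h_{k-1}^2\},\qquad f(x,y)=\sum_{k=1}^N\theta_k(x)\big(h_k(y)-h_k(x)\big).$$
The weights $\theta_k$ are nonnegative with sum at most $1$. So $f$ is continuous and satisfies (A1), and $f(x,\cdot)$ is $1$-Lipschitz. Every point of $P_N$ solves DEP, which gives (A2).

**Step 2: The Lipschitz-type condition.** Along a unit speed geodesic, the functions $h_k$ and $\min\{1,h_k^2\}$ are Lipschitz. Consider a time at which all of them are differentiable. Let $m$ be the least index with $h_m\ge1$, or $m=N+1$ if there is none. For $k\ge m$, the function $\min\{1,h_k^2\}$ is at its maximum and has derivative zero. Hence
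$$\sum_k|\theta_k'|\le2\sum_{k<m}\big|(h_k^2-h_{k-1}^2)'\big|\le4h_{m-1}\le4 .$$
In case (a), the middle inequality holds because $h_k=0$ for $k<m-1$, by (5.2). In case (b), it follows from $h_k^2-h_{k-1}^2=\max\{0,2-w_kx_k\}^2$ and the Cauchy–Schwarz inequality.

Integration gives $\sum_k|\theta_k(x)-\theta_k(y)|\le4d(x,y)$. Therefore
$$f(x,z)-f(x,y)-f(y,z)=\sum_k\big(\theta_k(x)-\theta_k(y)\big)\big(h_k(z)-h_k(y)\big)\le4\,d(x,y)\,d(y,z),$$
and (A3) holds with $\lambda_1=\lambda_2=2$.

**Step 3: Pseudomonotonicity in case (a).** Suppose that $f(x,y)\ge0$. If $x,y\in P_N$, then $f(y,x)=0$. Otherwise, let $k$ be the least index with $h_k(x)+h_k(y)>0$, and put
$$\Delta_1=h_k(y)-h_k(x),\qquad a=\min\{1,h_k^2(x)\},\qquad a'=\min\{1,h_k^2(y)\}.$$
If $k=N$, then $f(x,y)=a\Delta_1$ and $f(y,x)=-a'\Delta_1$. Since $\Delta_1<0$ would imply $a>0$, we have $\Delta_1\ge0$, and so $f(y,x)\le0$.

Let $k<N$. Put $\Delta_2=h_{k+1}(y)-h_{k+1}(x)$ and $\phi(t)=t\Delta_1+(1-t)\Delta_2$. If $h_{k+1}(x)\ge1$, then $f(x,y)=\phi(a)$. If $h_{k+1}(y)\ge1$, then $f(y,x)=-\phi(a')$.

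If $h_{k+1}(x)<1$, then (5.2) gives $h_k(x)=0<h_k(y)$ and $h_{k+1}(y)>4$. So $\Delta_1,\Delta_2>0$ and $f(y,x)<0$. By symmetry, $h_{k+1}(y)<1$ would give $f(x,y)<0$, which is excluded.

In the remaining case, $\phi(a)\ge0$, and we need $\phi(a')\ge0$.

- If $\Delta_1=0$, then $a'=a$.
- If $\Delta_1>0$, then $a\le a'\le1$ and $\phi(1)>0$.
- If $\Delta_1<0$, then $\phi(1)<0\le\phi(a)$, so $\phi$ is decreasing, and $a'\le a$.

Since $\phi$ is affine, $\phi(a')\ge0$ in each case.

**Step 4: The residual.** We show that
$$h_N(x)\ge1\ \Longrightarrow\ r_{1/8}(x)>1/144. \tag{5.3}$$
In this step, $h_k$ and $\theta_k$ without an argument denote their values at $x$. Let $m$ be the least index with $h_m\ge1$. Put $l=m$ if $\theta_m\ge\frac12$, and $l=m-1$ otherwise. In the latter case $h_l^2=1-\theta_m>\frac12$.

Let $z$ be the point of the segment $[x,\pi_{P_l}x]$ at distance $s=1/24$ from $x$. By convexity, $h_k(z)\le(1-s/h_l)h_k$ for $k\le l$. For $k>l$, we have $P_k\subset P_l$, so $h_k(\pi_{P_l}x)\le h_k$ and hence $h_k(z)\le h_k$. Thus
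$$f(x,z)\le-\frac s{h_l}\sum_{k\le l}\theta_kh_k .$$
If $l=m$, the sum is at least $h_l/2$. If $l=m-1$, it equals
$$\sum_{k\le l}(h_k^2-h_{k-1}^2)h_k\ge\int_0^{h_l}2t^2\,dt=\tfrac23h_l^3\ge\tfrac13h_l .$$
In both cases $f(x,z)\le-s/3$.

Put $r=r_{1/8}(x)$. Comparing the proximal point with $z$, and using that $f(x,\cdot)$ is $1$-Lipschitz, we obtain
$$-\frac r8+\frac{r^2}2\le-\frac s{24}+\frac{s^2}2=-\frac1{1152}.$$
This proves (5.3).

**Step 5: The adversary.** When the method makes its $i$-th query $c_i$, the letters $w_1,\dots,w_{i-1}$ have been fixed. By (5.1), we can choose $w_i$ so that $h_i(c_i)\ge2$. Then $h_i\ge1$ on the unit ball about $c_i$, so the weights $\theta_k$ with $k>i$ vanish there. The answer therefore depends only on $w_1,\dots,w_i$.

Treat the output $x$ as one more query. Its index is at most $N$. Any completion of the word gives a bifunction which is consistent with all the answers and satisfies $h_N(x)\ge1$. Now apply (5.3). □

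For $T\ge1$, let $\mathcal Q_n(T)$ be the optimal worst-case number of evaluations with which a deterministic method finds a point $c$ with $r_\lambda(c)\le\varepsilon$. The worst case is taken over all $n$-dimensional Hadamard manifolds and all problems satisfying (A1)–(A3), with $R/\varepsilon\le T$ and $\lambda=1/(4\max\{\lambda_1,\lambda_2\})$. The method knows the manifold, $K$, $x_0$ and the numerical parameters.

**Corollary 5.1.** *For every $n\ge2$,*
$$\lim_{T\to\infty}\frac{\log\mathcal Q_n(T)}{\log T}=1 .$$
*On the other hand, $\sup_n\mathcal Q_n(T)=\Theta(T^2)$ as $T\to\infty$.*

*Proof.* The upper bounds follow from Theorem 4.2, and from (4.1) together with Lemma 2.4(a). Theorem 5.1 with $\varepsilon=1/144$ gives $\mathcal Q_n(T)\ge\lfloor T/864\rfloor$ and $\sup_n\mathcal Q_n(T)\ge\lfloor(T/288)^2\rfloor$. □

**Remark 5.1.** (a) A point with positive residual does not solve EP. So Theorem 5.1 also shows that the exponent in Theorem 4.3 cannot be lowered below $1$, and that for $\delta<1$ the constant must depend on $n$.

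(b) Theorem 4.2 differs from [1, Theorem 4.7] in the following ways.

- (i) Strong pseudomonotonicity and hemicontinuity are replaced by the solvability of the dual problem.
- (ii) The conclusion is a bound on the number of evaluations needed for a given residual, with the optimal curvature-free exponent. The conclusion in [1] is convergence of the iterates.
- (iii) Algorithm 4.2 needs an upper bound for $\lambda_1$ and $\lambda_2$, which the algorithm in [1] does not.

Both results need the convexity in (A1). On a curved manifold it generally fails for the bifunction $\langle V(x),\exp_x^{-1}y\rangle$ of a variational inequality; see [16].

(c) Our bounds concern information. We do not count the cost of forming the probe sets, whose size is bounded by $\exp(O(\log^3(t+2)))$, or of finding their centerpoints. The constant $C(n,\delta)$ comes from a compactness argument, and we do not know whether $\delta=0$ is possible. For a fixed manifold and fixed $R$, volume-based cutting is preferable as $\varepsilon\to0$. Corollary 5.1 describes what can be guaranteed uniformly in the manifold and in $R$.
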